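# Parsimony at a Discount: Query Complexity of Effective Fourier Sparsity and Gowers Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

The *effective Fourier sparsity* of $f:\mathbb F_2^n\to\{-1,+1\}$ is $s=1/\sum_\alpha \hat f(\alpha)^4$. It is at most the number of nonzero Fourier coefficients, with equality when these all have the same magnitude. We show that $\tilde\Theta(s^{2/3})$ queries are necessary and sufficient to estimate it with constant relative error. This is polynomially fewer than sampling needs to detect a single coefficient of size $1/\sqrt s$.

More generally, we determine the query complexity of the Gowers norms up to logarithmic factors. Fix $k\ge2$ and let $f:\mathbb F_2^n\to[-1,1]$. Estimating $\|f\|_{U^k}^{2^k}$ with constant relative error, when this quantity is at least $\delta$, takes $\tilde\Theta(\delta^{-2/3})$ queries for $k=2$ and $\tilde\Theta(\delta^{-1/2})$ queries for every $k\ge3$. The algorithms are nonadaptive and their query complexity is independent of $n$. For $k=2,3$ they are not time-efficient. The lower bounds hold for adaptive algorithms and Boolean functions once $n\ge3\log(1/\delta)$.

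The main ingredient is a learning theorem. For fixed $k$, the $k$-dimensional cube correlations of an arbitrary bounded function can be learned to mean squared error $\mathrm{poly}(n)/q$ from $q$ random examples. Its proof uses no inverse theorem for the Gowers norms.

## 1 Introduction

An algorithm that exploits Fourier sparsity usually has to be told how many frequencies to look for. Ghosh and Roy [7] therefore ask how cheaply this number can be estimated beforehand, and give a tolerant tester for $s$-sparsity with $\tilde O(s)$ queries at constant accuracy. A budget of $s$ seems natural. If a Boolean function spreads its mass evenly over $s$ frequencies, sampling needs about $s$ queries to tell any one of its coefficients from zero. We show that the frequencies can be counted much sooner than that.

For $f:\mathbb F_2^n\to\{-1,+1\}$, define the *effective sparsity*
$$s_{\rm eff}(f):=\Big(\sum_\alpha\hat f(\alpha)^4\Big)^{-1}.$$
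This is the inverse collision probability of the distribution $\hat f^{\,2}$. If some $s$ coefficients carry mass $\rho$, then $s_{\rm eff}(f)\le s/\rho^2$. For *plateaued* functions, whose nonzero coefficients share one magnitude, $s_{\rm eff}$ is exactly the Fourier sparsity. In general it discounts light tails and can be much smaller, so estimating it is a different problem from the one in [7].

Effective sparsity belongs to a family of statistics that is central to algebraic property testing. For $k\ge1$ and $h=(h_1,\dots,h_k)$, write $\omega\cdot h=\sum_i\omega_ih_i$ and
$$F_f(x,h):=\prod_{\omega\in\mathbb F_2^k}f(x+\omega\cdot h),\qquad r_k^f(h):=\mathbb E_x F_f(x,h),\qquad \mu_k(f):=\mathbb E_h\, r_k^f(h).$$
Then $\mu_k(f)=\|f\|_{U^k}^{2^k}$, where $U^k$ is the Gowers norm [9], and $\mu_2(f)=\sum_\alpha\hat f(\alpha)^4$. For Boolean $f$, the number $\mu_k(f)$ is the bias of the standard affine test for degree less than $k$ [2, 3, 16].

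**Problem 1.1.** *Given query access to $f:\mathbb F_2^n\to[-1,1]$ and parameters $\epsilon,\delta\in(0,1/2]$, output $\tilde\mu$ such that, with probability at least $2/3$,*
$$|\tilde\mu-\mu_k(f)|\le\epsilon\,(\mu_k(f)+\delta).$$

Sampling independent cubes takes order $\delta^{-2}$ queries for constant $\epsilon$. We find the optimal exponent for every $k\ge 2$. Put
$$\theta_2=2/3,\qquad\theta_k=1/2\quad(k\ge3).$$

**Theorem 1.2.** *For each fixed $k\ge2$, a nonadaptive algorithm solves Problem 1.1 with*
$$\delta^{-\theta_k}\cdot\big(\log(1/\delta)/\epsilon\big)^{O_k(1)}$$
*queries.*

Theorem 1.2 is proved in Section 3. Its running time is polynomial in $n$, $1/\delta$ and $1/\epsilon$ when $k\ge4$. For $k=2,3$ we bound only the number of queries. The next theorem, proved in Section 4, shows that the exponents cannot be lowered.

**Theorem 1.3.** *Fix $k\ge2$. Let $\delta$ be sufficiently small and $n\ge3\log(1/\delta)$. Suppose a possibly adaptive algorithm distinguishes, with probability $2/3$, Boolean functions on $\mathbb F_2^n$ with $\mu_k\ge\delta$ from those with $\mu_k\le\delta^2$. Then it makes $\Omega(\delta^{-1/2})$ queries. If $k=2$, it makes $\Omega(\delta^{-2/3}/\log^2(1/\delta))$ queries.*

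**Corollary 1.4.** *There is an algorithm that, given $\epsilon\in(0,1/2]$ and query access to a Boolean function of unknown effective sparsity $s$, with probability at least $2/3$ outputs $(1\pm\epsilon)s$ after $s^{2/3}(\log(2s)/\epsilon)^{O(1)}$ queries. The exponent $2/3$ is optimal. For plateaued functions, the algorithm finds the exact Fourier sparsity with $\tilde O(s^{2/3})$ queries.*

The upper bound rests on a theorem about the random example model.

**Theorem 1.5.** *Fix $k\ge1$. From $q$ independent uniform examples $(x,f(x))$ of any $f:\mathbb F_2^n\to[-1,1]$, one can compute, with no bound claimed on the time, a function $g:\mathbb F_2^n\to[-1,1]$ such that with probability at least $0.99$,*
$$\|r_k^f-r_k^g\|_2^2\le(2n)^{O_k(1)}/q .$$

Nothing is assumed about the structure of $f$. Since $\mu_{k}(f)=\|r_{k-1}^f\|_2^2$, the theorem also solves Problem 1.1 from $(2n)^{O_k(1)}/(\epsilon^2\delta)$ random examples.

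### 1.1 Related works

Fourier sparsity testing began with Gopalan et al. [8], under Hamming distance; see Ghosh, Maitra and Roy [6] for later progress. Yaroslavtsev and Zhou [21] introduced the $\ell_2$ version and gave a tester with query complexity linear in $s$. Ghosh and Roy [7] improved its dependence on the accuracy by restricting the function to a random affine subspace. The first bound in Theorem 1.3 uses the familiar birthday argument, as in [8].

The sum $\sum\hat f(\alpha)^4$ is known in cryptography, up to normalization, as the sum-of-squares indicator [22]. Stable substitutes for sparsity were studied in compressed sensing by Lopes [11]. Acharya et al. [1] showed that integer-order Rényi entropies of distributions can be estimated from sublinearly many samples. Those works use linear measurements of the coefficient vector, or samples from the distribution. Point queries provide neither.

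Reading one random affine subspace in full is the canonical strategy discussed in [7]. For constant $\epsilon$ it solves Problem 1.1 with $O(1/\delta)$ queries (Lemma 3.3), and it needs that many (Remark 4.2). We know of no earlier classical algorithm that uses $o(1/\delta)$ queries.

Inverse theorems [17] describe functions with a large Gowers norm. For $U^3$ there are also efficient algorithms that find the corresponding quadratic structure [5, 19]. Theorem 1.5 gives no algebraic description. What we need from it is the rate $1/q$, because any polynomial loss would change our exponents.

Its proof combines Maurey's sampling method [13], chaining [20], and simultaneous median-of-means estimation in the spirit of Lugosi and Mendelson [12]. Matrix concentration was used for related additive problems by Briët and Gopi [4]. The level sets in Section 3.3 follow an idea of Indyk and Woodruff [10].

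### 1.2 Proof Sketch of Theorems 1.2 and 1.5.

A first restriction shrinks the domain to about $1/\delta$ points, so that factors of $\mathrm{poly}(n)$ become logarithmic. We then read $2^k$ cosets of a random subspace of size $B$. These contain about $B^{k+1}$ cubes, so one might hope for variance $B^{-(k+1)}$. Two things prevent this.

The first is polynomial structure. If $f$ is a phase of degree $k$, then parallel cubes have the same value, and only about $B^k$ of the cubes are informative. We remove this noise by learning $r_k^f$ and subtracting it as a control variate. This requires mean squared error $1/B$ from $\tilde O(B)$ queries, which is what Theorem 1.5 supplies.

The second is periodicity. A few directions, which the subspace is unlikely to meet, may carry much of $\mu_k(f)$. We estimate their contribution separately, at a cost governed by the birthday bound. Balancing these costs gives $\theta_k=\max\{2/(k+1),1/2\}$.

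For Theorem 1.5, random examples let us choose $g$ so that $f-g$ has small correlation with every function that has a short description. We prove that this property passes from two functions to the product of their random translates. The operator that would witness a failure can be replaced by a short sample, and it has few large singular values. Together these facts give a short description of a function that correlates with one of the two factors.

### 1.3 Proof Sketch of Theorem 1.3.

A random function of $\log(1/\delta)$ hidden linear forms looks uniform until two queries collide. This gives $\Omega(\delta^{-1/2})$.

For $k=2$, we take the sign of a noisy sum of $s\approx1/\delta$ random characters, and replace the characters by random functions one at a time. The leading effect of each replacement is a signed count of the additive quadruples among the queries. A martingale argument shows that $q$ adaptive queries can make this count only $\tilde O(q^{3/2})$. The total advantage is therefore $\tilde O(q^{3/2}/s)$.

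## 2 Background

Let $G=\mathbb F_2^n$ and $N=2^n$. Inner products and norms of functions use the uniform probability measure, and $\chi_\alpha(x)=(-1)^{\langle\alpha,x\rangle}$. A function is *bounded* if it takes values in $[-1,1]$. Logarithms have base 2, and $C$ denotes a constant that depends only on $k$.

We use the following standard facts.

- **Gowers identities:** For $k\ge2$, we have $\mu_k(f)=\|r_{k-1}^f\|_2^2=\mathbb E_h\,\mu_{k-1}(\Delta_hf)$, where $\Delta_hf(x)=f(x)f(x+h)$. Also $\mu_1(f)=(\mathbb Ef)^2$.
- **Median of means:** If $\mathbb EX^2\le1$ and $p\le1/2$, then $q$ samples estimate $\mathbb EX$ within $C\sqrt{\log(1/p)/q}$, except with probability $p$.
- **Matrix Khintchine inequality** [18, Theorem 4.1.1]**:** If real $N\times N$ matrices satisfy $\sum Y_iY_i^*\preceq I$ and $\sum Y_i^*Y_i\preceq I$, then $\mathbb E\|\sum\pm Y_i\|_{\rm op}\le\sqrt{2\ln(2N)}$ for independent uniform signs.
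- **Martingale moments** [15]**:** For martingale differences $d_i$ and $p\ge2$, we have $\|\sum d_i\|_p^2\le(p-1)\sum\|d_i\|_p^2$.

## 3 Upper bound for estimating Gowers norms

Table 1 collects the notation of this section.

**Table 1: Notation**

| Notation | Meaning |
|---|---|
| $u^h$ | The translate $x\mapsto u(x+h)$. |
| $\mu$, $\kappa$ | $\mu_k(f)$ and $\mu+\delta$. |
| $a(h)$ | The weight $\mu_{k-1}(\Delta_hf)\in[0,1]$ of a direction $h\in G$. Its mean is $\mu$. |
| $V_j(F)$ | The Fourier weight of $F$ on characters of rank $j$. |
| $D_\phi$, $J_h$ | The operators of multiplication by $\phi$ and translation by $h$. |
| $X\lesssim Y$ | $X\le(2n)^C\,Y$. |

### 3.1 Fourier analysis of cubes under random restrictions

A character of $G^m$ is indexed by an $m\times n$ matrix $\alpha$ over $\mathbb F_2$. Call its column space its *type*, and the dimension of that space its *rank*.

For $W\le\mathbb F_2^m$ and $F:G^m\to\mathbb R$, let $\mathbb E[F\mid W]$ be the expectation of $F(z)$ conditioned on $(w\cdot z)_{w\in W}$. It retains exactly the characters whose type is contained in $W$.

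A *random restriction of size* $M=2^t$ of $F$ is the function
$$F'(y)=F(z_1+Ay_1,\dots,z_m+Ay_m),\qquad y\in(\mathbb F_2^t)^m,$$
where the point $z\in G^m$ and the linear map $A:\mathbb F_2^t\to G$ are independent and uniform. We write $\overline{F'}$ for its average over $y$.

**Lemma 3.1.** *A random restriction of size $M$ satisfies*
$$\mathbb E(\overline{F'}-\mathbb EF)^2=\sum_{j\ge1}V_j(F)M^{-j},\qquad \mathbb E\,V_1(F')\le2^m\sum_{j\ge1}V_j(F)M^{1-j}.$$

*Proof.* We have $\widehat{F'}(\beta)=\sum_{\alpha A=\beta}\hat F(\alpha)\chi_\alpha(z)$. Averaging over $z$ gives $\mathbb E_z\widehat{F'}(\beta)^2=\sum_{\alpha A=\beta}\hat F(\alpha)^2$.

If $\alpha$ has rank $j$, then $\alpha A=0$ with probability $M^{-j}$. For $\alpha A$ to have rank one, $A$ must annihilate one of the $2^j-1$ hyperplanes of the row space of $\alpha$. Each is annihilated with probability $M^{1-j}$. $\square$

Now regard $F_f$ as a function on $G^{k+1}$. Its nonzero linear forms are the *vertices* $x+\omega\cdot h$ and the *directions* $\omega\cdot h$ with $\omega\ne0$. Let $\mathrm{Dir}$ be the span of the directions.

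**Lemma 3.2** (Marginals of a cube). *Let $k\ge2$ and let $f$ be bounded.*

(a) *For a direction, $\mathbb E[F_f\mid\omega\cdot h]=a(\omega\cdot h)$.*

(b) *For a vertex, $\|\mathbb E[F_f\mid x+\omega\cdot h]\|_2^2\le\mu^{3/2}$.*

(c) *If $W$ does not contain $\mathrm{Dir}$, then $\|\mathbb E[F_f\mid W]\|_2^2\le\mu$.*

*Proof.* Affine reparametrizations of the cube preserve both $F_f$ and the uniform measure. So in (a) we may take the direction to be $h_1$, and the claim is the definition of $a$.

In (b) we may take the vertex to be $x$. For $k=2$ the marginal is $f\cdot\sum_\alpha\hat f(\alpha)^3\chi_\alpha$. Its squared norm is at most $\sum\hat f(\alpha)^6\le\mu^{3/2}$. For $k>2$, the marginal is the average over $h_1$ of the order-$(k-1)$ marginal for $\Delta_{h_1}f$. By induction and concavity, its norm is at most $\mathbb E\,a(h_1)^{3/4}\le\mu^{3/4}$.

In (c), $W$ is spanned by a proper subspace of $\mathrm{Dir}$ and at most one vertex. So we may assume $W\subseteq\mathrm{span}(x,h_1,\dots,h_{k-1})$. Averaging $F_f$ over $h_k$ gives a bounded function times $r_{k-1}^f(h_1,\dots,h_{k-1})$, and $\|r_{k-1}^f\|_2^2=\mu$. $\square$

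**Lemma 3.3** (Reducing the dimension). *Let $k\ge2$, let $f$ be bounded, and put $f'(y)=f(x_0+Ay)$, where $x_0\in G$ and $A:\mathbb F_2^t\to G$ are independent and uniform. With $M=2^t$,*
$$\mathbb E(\mu_k(f')-\mu)^2\le C(\mu/M+1/M^2).$$

*Proof.* Choose independent uniform cubes $y,y'\in(\mathbb F_2^t)^{k+1}$, and let $z,z'$ be their images under $x_0+A(\cdot)$. The left side equals $\mathbb E(F_f(z)-\mu)(F_f(z')-\mu)$.

Let $R$ be the space of linear relations among the $2k+2$ vectors $(1,y_0)$, $(0,y_i)$, $(1,y'_0)$, $(0,y'_i)$, where $1\le i\le k$. Then $\Pr[\dim R\ge j]\le CM^{-j}$. Given $y,y'$, the pair $(z,z')$ is uniform subject to $R$.

If $R=0$, or if $R$ is spanned by a relation within one cube, then one of $z,z'$ is uniform and independent of the other. The conditional expectation is then zero. If $R$ is spanned by a relation involving both cubes, the conditional expectation is the covariance of two one-dimensional marginals. This is at most $\mu$ by Lemma 3.2(c). In all other cases $\dim R\ge2$, and the expectation is at most 4. $\square$

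### 3.2 Learning cube correlations from random examples

A *test family* $\mathcal T$ is a finite collection of pairs $(\phi,K)$, where $\|\phi\|_2\le1$, the *cost* $K$ is at least 1, and $\sum2^{-K}\le1$. One may think of $K$ as a description length. Put
$$\|u\|_{\mathcal T}:=\frac1N+\max_{(\phi,K)\in\mathcal T}\frac{|\langle u,\phi\rangle|}{\sqrt K}.$$
The term $1/N$ only serves to absorb discretization errors.

Families $\mathcal T_1,\dots,\mathcal T_m$ can be *merged* by taking their union and adding $\log m$ to every cost. The merged family $\mathcal T$ satisfies $\|u\|_{\mathcal T_i}\le\sqrt{1+\log m}\,\|u\|_{\mathcal T}$. Implied constants below never depend on the test families.

**Lemma 3.4** (Products of translates). *For every test family $\mathcal T$ there is a test family $\mathcal T'$ such that all bounded $u,v$ satisfy*
$$\mathbb E_h\|u\,v^h\|_{\mathcal T}^2\lesssim\|u\|_{\mathcal T'}^2+\|v\|_{\mathcal T'}^2 .$$

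*Proof.* Let $\mathcal K$ be the set of all operators
$$T=\mathbb E_h\,w(h)K_h^{-1/2}D_{\phi_h}J_h,\qquad(\phi_h,K_h)\in\mathcal T,\quad\|w\|_2\le1 .$$
The $(x,x+h)$ entry of $T$ is $w(h)K_h^{-1/2}\phi_h(x)/N$, so its Frobenius norm satisfies $\|T\|_F\le1$. By duality, it suffices to show that $\sup_{T\in\mathcal K}\langle u,Tv\rangle\lesssim\|u\|_{\mathcal T'}+\|v\|_{\mathcal T'}$.

For an operator $R$, let $[R]$ be the infimum of $\|d\|_2$ over all $d:G\to[0,\infty)$ such that
$$|\langle p,Rp'\rangle|\le\|dp\|_2\|p'\|_2+\|p\|_2\|dp'\|_2\quad\text{for all }p,p'. \tag{1}$$
This is a norm. For the triangle inequality, suppose $d_1,d_2$ have norms $\eta_1,\eta_2>0$, and set $d^2=(\eta_1+\eta_2)(d_1^2/\eta_1+d_2^2/\eta_2)$. Then $\|d\|_2=\eta_1+\eta_2$, and $\|d_1p\|_2+\|d_2p\|_2\le\|dp\|_2$ by Cauchy–Schwarz.

Note that $[R]\le\|R\|_F$, and that $|\langle u,Rv\rangle|\le2[R]$ for bounded $u,v$.

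**Sampling an operator.** Fix $T\in\mathcal K$. Let the random operator $X$ equal $\mathrm{sgn}(w(h))\sqrt{K_h}\,D_{\phi_h}J_h$ with probability $|w(h)|/(NK_h)$, and assign this outcome the cost $K_h$. With the remaining probability, let $X=0$ at cost zero. Then $\mathbb EX=T$ and $\mathbb E\|X\|_F^2\le N$, and the expected cost is at most 1.

Take independent copies $X_1,\dots,X_M$ and define
$$\sigma(x)^2=\sum_{i,y}\big(X_i(x,y)^2+X_i(y,x)^2\big),\qquad Y_i(x,y)=\frac{X_i(x,y)}{\sigma(x)+\sigma(y)},$$
with $0/0=0$. Then $\mathbb E\|\sigma\|_2^2\le2M$.

Each $Y_i$ has at most one nonzero entry in each row and column. So $\sum Y_iY_i^*$ and $\sum Y_i^*Y_i$ are diagonal, with entries at most 1. For any signs, $Y=\sum\pm Y_i$ satisfies $\sum\pm X_i=D_\sigma Y+YD_\sigma$. Hence $[\sum\pm X_i]\le\|Y\|_{\rm op}\|\sigma\|_2$. Symmetrization and the matrix Khintchine inequality now give
$$\mathbb E\Big[T-\frac1M\sum X_i\Big]\le C\sqrt{n/M}.$$

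By Markov's inequality, some outcome has error at most $3C\sqrt{n/M}$ and total cost at most $3M$. Since $\sum2^{-K}\le1$, the number of sample sequences of total cost at most $3M$, over all $T$, is at most $2^{3M}(1+2N)^M$.

Take $M=4^j$ for $0\le j\le n$. Assign such a sequence to each $T$, and choose one representative in $\mathcal K$ for each sequence that occurs. This gives a map $T\mapsto T_j\in\mathcal K$ with at most $2^{Cn4^j}$ values, such that $[T-T_j]\le C\sqrt n\,2^{-j}$.

Set $T_{-1}=0$. The increments $R=T_j-T_{j-1}$ then range over a set $\mathcal R_j$ with
$$\log|\mathcal R_j|\le Cn4^j,\qquad\|R\|_F\le2,\qquad[R]<\eta_j:=C\sqrt n\,2^{-j}. \tag{2}$$

**Splitting an increment.** For each $R\in\mathcal R_j$, fix a function $d$ satisfying (1) with $\|d\|_2\le\eta_j$. For $0\le i\le n$, let $S_i=\{d\le2^i\eta_j\}$ and $E_i=S_i\setminus S_{i-1}$, where $S_{-1}=\emptyset$. Then $S_n=G$, and $E_i$ has measure at most $4^{1-i}$.

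Let $P_S$ denote multiplication by the indicator of $S$. By (1), $\|P_{S_i}RP_{S_i}\|_{\rm op}\le2^{i+1}\eta_j$. Partition the entries of $R$ by writing
$$R=R_1+R_2^*,\qquad R_1=\sum_iP_{S_i}RP_{E_i},\qquad R_2=\sum_iP_{S_{i-1}}R^*P_{E_i}.$$
Both pieces have Frobenius norm at most 2. For every bounded $p$,
$$\|R_1p\|_2,\ \|R_2p\|_2\le\sum_i2^{i+1}\eta_j\,2^{1-i}=4(n+1)\eta_j. \tag{3}$$

Let $\mathcal S$ be the set of all functions $R_1p$ and $R_2p$, over all $j$, all $R\in\mathcal R_j$ and all bounded $p$. This set depends only on $\mathcal T$. Telescoping gives
$$\langle u,Tv\rangle\le(n+1)\Big(\sup_{\zeta\in\mathcal S}|\langle u,\zeta\rangle|+\sup_{\zeta\in\mathcal S}|\langle v,\zeta\rangle|\Big)+C\sqrt n/N. \tag{4}$$

**Covering $\mathcal S$.** We claim that for $0\le\ell\le n$, the set $\mathcal S$ has an $L^2$ net of radius $2^{-\ell}$ and size at most $2^{L4^\ell}$, where $L=(2n)^C$.

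By (3), a level $j$ with $4(n+1)\eta_j\le2^{-\ell}$ is covered by one ball. Every other level has $4^j\lesssim4^\ell$, so (2) gives $\log|\mathcal R_j|\lesssim4^\ell$.

An operator of Frobenius norm at most 2 has at most $16\cdot4^\ell$ singular values above $2^{-\ell-1}$. Its image of the unit ball is therefore covered by $(C2^\ell)^{16\cdot4^\ell}$ balls of radius $2^{-\ell}$. This proves the claim.

**Chaining.** For $\zeta\in\mathcal S$, let $\zeta_\ell$ be a nearest point of the $\ell$th net, and let $\zeta_{-1}=0$. Then $\|\zeta_\ell-\zeta_{\ell-1}\|_2\le3\cdot2^{-\ell}$.

Let $\mathcal T'$ contain every function $2^\ell(\zeta_\ell-\zeta_{\ell-1})/3$ that arises, at cost $2L4^\ell+\ell+1$. This is a test family. For bounded $u$,
$$|\langle u,\zeta\rangle|\le\frac1N+\sum_{\ell=0}^n3\cdot2^{-\ell}\sqrt{2L4^\ell+\ell+1}\;\|u\|_{\mathcal T'}\lesssim\|u\|_{\mathcal T'}.$$
Substituting this into (4) completes the proof. $\square$

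The next lemma allows each factor of a cube to be either controlled by a test family or known in advance.

**Lemma 3.5.** *Let $0\le j\le k$, let $\mathcal T$ be a test family, and let $\mathcal G$ be a set of at most $2^k$ bounded functions. There is a test family $\mathcal T'$ with the following property. Suppose $\emptyset\ne S\subseteq\mathbb F_2^j$, the functions $u_\omega$ are bounded, and $u_\omega\in\mathcal G$ for $\omega\notin S$. Then*
$$\mathbb E_{h\in G^j}\Big\|\prod_{\omega\in\mathbb F_2^j}u_\omega^{\,\omega\cdot h}\Big\|_{\mathcal T}^2\lesssim\sum_{\omega\in S}\|u_\omega\|_{\mathcal T'}^2 .$$

*Proof.* We use induction on $j$. The case $j=0$ is immediate.

Let $\mathcal P$ be the set of products of $2^{j-1}$ translates of members of $\mathcal G$, so that $|\mathcal P|\le N^C$. Form $\mathcal T_1$ by merging the family from Lemma 3.4 with the families $\{(p\,\phi^y,K):(\phi,K)\in\mathcal T\}$, for $p\in\mathcal P$ and $y\in G$.

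Write the product as $P_0P_1^{h_j}$, where $P_0$ and $P_1$ are the products over the facets $\omega_j=0$ and $\omega_j=1$, formed using $h_1,\dots,h_{j-1}$. If $S$ meets both facets, Lemma 3.4 gives
$$\mathbb E_{h_j}\|P_0P_1^{h_j}\|_{\mathcal T}^2\lesssim\|P_0\|_{\mathcal T_1}^2+\|P_1\|_{\mathcal T_1}^2 .$$
If $S$ meets only facet $i$, then every translate of $P_{1-i}$ lies in $\mathcal P$, and so $\|P_0P_1^{h_j}\|_{\mathcal T}\lesssim\|P_i\|_{\mathcal T_1}$. In both cases, apply the induction hypothesis with $\mathcal T_1$. $\square$

*Proof of Theorem 1.5.* If $q>10N^2$, the examples reveal all of $f$ with probability at least $0.99$. So assume $q\le10N^2$.

Given any test family $\mathcal T$, use median of means to estimate each $\langle f,\phi\rangle$ within $C\sqrt{K/q}$, with failure probability $2^{-K-k}/100$. Choose any bounded $g$ consistent with all these estimates, or $g=0$ if none exists. Except with probability $2^{-k}/100$, the function $f$ is itself consistent, and then $\|f-g\|_{\mathcal T}\le C/\sqrt q$.

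Run $m=2^k$ such stages on disjoint batches of examples. They produce $g_1,\dots,g_m$ as follows. Put $g_0=0$ and $u_i=(g_i-g_{i-1})/2$. Before stage $j$, apply Lemma 3.5 in dimension $k$, with $\mathcal G=\{u_1,\dots,u_{j-1}\}$ and with the family whose only member is the constant function 1 at cost 1. Call the resulting family $\mathcal T_j$. Use the merger of $\mathcal T_1,\dots,\mathcal T_j$ in stage $j$. With probability at least $0.99$,
$$\|f-g_i\|_{\mathcal T_j}\le C/\sqrt q\qquad\text{whenever }j\le i\le m. \tag{5}$$

Output $g=g_m$, and put $u_{m+1}=(f-g)/2$. Then $g=2\sum_{i\le m}u_i$ and $f=2\sum_{i\le m+1}u_i$. Expanding multilinearly writes $r_k^f-r_k^g$ as a combination, with coefficients $2^m$, of at most $C$ terms
$$h\longmapsto\mathbb E_x\prod_{\omega}u_{i(\omega)}(x+\omega\cdot h).$$

Every such term uses the index $m+1$. It has only $m$ factors, so it omits some index $j\le m$. Its factors with index below $j$ belong to the set $\mathcal G$ that defined $\mathcal T_j$. By (5), its factors with index above $j$ satisfy $\|u_i\|_{\mathcal T_j}\le C/\sqrt q$. Lemma 3.5 shows that the term has squared $L^2$ norm $\lesssim1/q$. $\square$

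### 3.3 The estimator and its heavy directions

Apply Lemma 3.3 with $t=\lceil\log(1/(\epsilon^2\delta))\rceil$. With probability $0.99$, this changes $\mu$ by at most $C\epsilon\kappa$. From now on we work with the restricted function, so that
$$1/(\epsilon^2\delta)\le N\le2/(\epsilon^2\delta).$$
Let $B$ be the least power of two that is at least $(2n/\epsilon)^{c}\,\delta^{-\theta_k}$, where $c=c(k)$ is sufficiently large.

**Removing polynomial structure.** By Theorem 1.5, a sample of size $\lesssim B$ gives $g$ with $\|r_k^f-r_k^g\|_2^2\le1/B$, with probability $0.99$. Condition on such a $g$.

Let $\Pi$ be the projection onto the characters of type exactly $\mathrm{Dir}$, and define
$$F(x,h)=F_f(x,h)-(\Pi r_k^g)(h).$$
The subtracted function is known, so evaluating $F$ requires only the values of $f$ on the cube. On functions of $h$ we have $\Pi=\prod_{W\subsetneq\mathrm{Dir}}(I-\mathbb E[\,\cdot\mid W])$, and therefore $|F|\le C$.

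The functions $F$ and $F_f$ have the same Fourier coefficients except on type $\mathrm{Dir}$, where $F$ has weight at most $1/B$. In particular, $F$ has mean $\mu$ and the marginals in Lemma 3.2(a) and (b). By Lemma 3.2(c),
$$V_j(F)\le C\mu\ \ (1\le j<k),\qquad V_k(F)\le C\mu+1/B,\qquad V_{k+1}(F)\le1. \tag{6}$$

**Separating heavy directions.** Take a random restriction of $F$ of size $B$, with base point $(x^0,h^0)$ and linear map $A_0$. Let $Z$ be its average. Computing $Z$ takes at most $2^kB$ queries. Set
$$\nu=\epsilon^2\delta B,\qquad\psi(v)=\max\{v-\nu,0\},$$
$$\Psi=\mathbb E_{h\in G}\,\psi(a(h)),\qquad\Psi_\omega=\mathbb E_e\,\psi\big(a(\omega\cdot h^0+A_0e)\big)\quad(\omega\ne0).$$

**Lemma 3.6.** $\ \mathbb E\big(Z+\sum_{\omega\ne0}(\Psi-\Psi_\omega)-\mu\big)^2\le C\epsilon^2\kappa^2$.

*Proof.* The quantity $Z+\sum_{\omega\ne0}(\Psi-\Psi_\omega)$ is the restricted average of
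$$F^*(x,h)=F(x,h)+\sum_{\omega\ne0}\big(\Psi-\psi(a(\omega\cdot h))\big),$$
which has mean $\mu$. Passing from $F$ to $F^*$ affects only characters whose type is spanned by one direction. The weight of $F^*$ on each such type is $\mathrm{Var}(\min\{a,\nu\})\le\nu\mu$.

By Lemma 3.1, Lemma 3.2(b) and (6), the variance is at most
$$C\Big(\frac{\nu\mu+\mu^{3/2}}B+\frac\mu{B^2}+\frac1{B^{k+1}}\Big).$$
This is at most $C\epsilon^2\kappa^2$, because $B\ge\epsilon^{-2}\delta^{-1/2}$ and $B^{k+1}\ge\epsilon^{-2}\delta^{-2}$. $\square$

It remains to estimate $\Psi$ and the $\Psi_\omega$. The following observation lets many directions share their queries.

**Observation 3.7.** *Let $M=2^t$, and let $U\le\mathbb F_2^t$ have size at most $b$. There are sets $X_1,X_2$ of size at most $\sqrt{2Mb}$ such that, for every $e\in\mathbb F_2^t$, some $e_1$ satisfies $e_1+U\subseteq X_1$ and $e+e_1+U\subseteq X_2$.*

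Indeed, write $\mathbb F_2^t=U\oplus E_1\oplus E_2$ with $|\dim E_1-\dim E_2|\le1$. Take $X_i=U+E_i$, and let $e_1$ be the $E_1$-component of $e$.

**Lemma 3.8.** *With $\lesssim B$ nonadaptive queries, one can estimate each of $\Psi$ and the $\Psi_\omega$ with expected absolute error at most $C\epsilon\kappa$.*

*Proof.* If $\nu\ge1$, all these quantities vanish. Assume $\nu<1$.

**The case $k=2$.** Here $a(h)=r(h)^2$, where $r(h)=\mathbb E\,\Delta_hf$. Let $b$ be a power of two of order $C/(\epsilon^2\nu)$. By Lemma 3.1, a random restriction of $\Delta_hf$ of size $b$ estimates $r(h)$ within $\epsilon\sqrt\nu$ with probability at least $0.9$.

Use the same linear map, with image $U$, for all $h$. Choose one uniform $x$, and use the base point $x+e_1$ for the direction $e=h$, with $e_1$ as in Observation 3.7. This base point is still uniform. All queries lie in $x+(X_1\cup X_2)$, so their number is
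$$O(\sqrt{Nb})\le C\epsilon^{-3}\delta^{-1}B^{-1/2}\le B.$$

Take medians over $O(n)$ repetitions. Except with probability $\epsilon\delta$, we get $|\tilde r(h)-r(h)|\le\epsilon\sqrt\nu$ for all $h$.

If $|r(h)|\le\sqrt\nu/2$, then $\psi(\tilde r(h)^2)=\psi(r(h)^2)=0$. Otherwise these two values differ by at most $C\epsilon\,r(h)^2$. Averaging over $G$, or over the random coset that defines $\Psi_\omega$, proves the claim.

**The case $k\ge3$: estimating individual weights.** For $0\le v\le1$ we have $\psi(v)=\sum_\tau\psi_\tau(v)$, where $\tau$ runs over the at most $n$ numbers $2^i\nu<1$ with $i\ge 0$, and
$$\psi_\tau(v)=\min\{\max\{v-\tau,0\},\tau\}.$$
Put $\beta=\epsilon/n$ and fix $\tau$. Let $b$ be the least power of two that is at least $C_0/(\beta^3\tau)$, for a large constant $C_0$. Our choice of $B$ ensures $b\le B$.

Let $M=2^t\ge B$, and let $h_0\in G$ and $A:\mathbb F_2^t\to G$ be independent and uniform. We show that $O(n\sqrt{Mb})$ queries give numbers $\tilde a_e$ such that, for each $e\in\mathbb F_2^t$,
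$$\Pr\big[\,|\tilde a_e-a(h_0+Ae)|>\beta\tau\,\big]\le\beta\kappa/\tau. \tag{7}$$

Fix $e$. The direction $h=h_0+Ae$ is uniform and independent of $A$. Let $F_h:G^k\to\mathbb R$ be obtained from $F$ by setting $h_1=h$. Its mean is $a(h)$.

Deleting a row of a matrix lowers its rank by at most one, so $\mathbb E_hV_j(F_h)\le V_j(F)+V_{j+1}(F)$. Since $k\ge3$, (6) gives
$$\mathbb E_hV_1(F_h)\le C\mu,\qquad\mathbb E_hV_2(F_h)\le C\mu+1/B.$$

Restrict $F_h$ using $A$ and a fresh uniform base point, shared by all $e$. Call the result $F'$. As $M\ge B\ge\delta^{-1/2}$, Lemma 3.1 gives
$$\mathbb E\,V_1(F')\le C\Big(\mu+\frac1{BM}+\frac1{M^2}\Big)\le C\kappa,\qquad\mathbb E\big(\overline{F'}-a(h)\big)^2\le\frac{C\kappa}M\le\frac{C\kappa}b .$$
By Markov's inequality, except with probability $C\kappa/(b\beta^2\tau^2)\le\beta\kappa/(2\tau)$, we have both
$$V_1(F')\le b\beta^2\tau^2/100\qquad\text{and}\qquad|\overline{F'}-a(h)|\le\beta\tau/2 .$$

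For such an $F'$, the average of a further random restriction of size $b$ has variance at most $V_1(F')/b+C/b^2\le\beta^2\tau^2/50$. It is therefore within $\beta\tau/2$ of $\overline{F'}$ with probability at least $0.9$. Let $\tilde a_e$ be the median of $O(n)$ such averages. It fails with probability at most $\beta\delta/2$, and (7) follows.

To count queries, let each further restriction use the same map, with image $U\le\mathbb F_2^t$, for all $e$. Use the same base point too, except that its $x$-coordinate is shifted by the vector $e_1$ from Observation 3.7. This does not change its distribution.

For each vertex $\omega$ of the cube, the required points now lie in one translate of $AX_1$ if $\omega_1=0$, and in one translate of $AX_2$ if $\omega_1=1$. These translates do not depend on $e$. So each repetition costs at most $2^k\sqrt{2Mb}$ queries.

**The case $k\ge3$: summing the levels.** When the estimate in (7) is accurate and $a(h)<\tau/2$, both values of $\psi_\tau$ are zero. Hence
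$$\mathbb E\,|\psi_\tau(\tilde a_e)-\psi_\tau(a(h))|\le\beta\kappa+\beta\tau\Pr[a(h)\ge\tau/2]\le3\beta\kappa .$$

For $\Psi_\omega$, take $M=B$, $A=A_0$ and $h_0=\omega\cdot h^0$, and average $\psi_\tau(\tilde a_e)$ over $e$.

For $\Psi$, take fresh $A$ and $h_0$, with $M$ the least power of two that is at least $\max\{B,\tau/(\beta^2\delta)\}$. Since $\mathbb E\,\psi_\tau(a)^2\le\tau\mu$, Lemma 3.1 bounds the additional expected error by $\sqrt{\tau\mu/M}\le\beta\kappa$.

In both cases $\sqrt{Mb}\le\max\{B,C\beta^{-5/2}\delta^{-1/2}\}=B$. Summing over the at most $n$ levels proves the lemma. $\square$

---

**Algorithm 1:** GOWERS-NORM-ESTIMATOR

**Input:** An order $k\ge2$, parameters $\epsilon,\delta$, and oracle access to a bounded function $f$

**Output:** An estimate of $\mu_k(f)$

**Procedure:**

1. Compose $f$ with a random affine map from a space of dimension $\lceil\log(1/(\epsilon^2\delta))\rceil$.
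2. Learn $g$ from random examples, and set $F=F_f-\Pi r_k^g$.
3. Compute the average $Z$ of a random restriction of $F$ of size $B$.
4. Compute estimates $\tilde\Psi$ and $\tilde\Psi_\omega$ by Lemma 3.8.
5. Return $Z+\sum_{\omega\ne0}(\tilde\Psi-\tilde\Psi_\omega)$.

---

### 3.4 Proof of Theorem 1.2

Steps 1 and 2 each fail with probability at most $0.01$. If they succeed, Lemmas 3.6 and 3.8 bound the expected error by $C\epsilon(\mu_k(f)+\delta)$. Markov's inequality gives the required guarantee after $\epsilon$ is reduced by a constant factor.

The algorithm makes $(2n)^CB$ queries, where $n=O(\log(1/(\epsilon\delta)))$ is the reduced dimension. Their locations depend only on the random choices of the algorithm, so it is nonadaptive. $\square$

For $k\ge4$, one may skip Step 2 and take $g=0$. Lemma 3.6 then gains a term $B^{-k}\le\epsilon^2\delta^2$. The proof of Lemma 3.8 is unaffected, because $V_3(F)\le C\mu$. All remaining steps take polynomial time.

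*Proof of Corollary 1.4.* Run Algorithm 1 with $k=2$, accuracy $\epsilon/10$, and $\delta=2^{-j}$ for $j=1,2,\dots$. Use medians to reduce the failure probability in round $j$ to $1/(10j^2)$. Stop when $\tilde\mu\ge\delta$, and return $1/\tilde\mu$.

Suppose no round fails. The procedure stops once $\delta\le\mu/2$, and it cannot stop while $\delta>2\mu$. This gives both the accuracy and the query bound. Optimality follows from Theorem 1.3.

For a plateaued function, $s^{-1/2}$ is a dyadic rational and $s$ is an integer, so $s$ is a power of 4. Accuracy $\epsilon=1/2$ therefore determines it. $\square$

**Remark 3.9.** For $k=2$, a simple estimator is both sublinear in queries and fast. After Step 1, draw four independent batches of $q$ examples. Compute their empirical Fourier coefficients $\tilde f_i(\alpha)$, and return $\sum_\alpha\prod_{i=1}^4\tilde f_i(\alpha)$.

This averages the kernel $N\,\mathbb 1[x_1+\dots+x_4=0]\prod_if(x_i)$ over all quadruples. Conditioning on one, two, three and four of its arguments bounds the variance by
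$$4\mu^{3/2}/q+6\mu/q^2+4/q^3+N/q^4 .$$
So $O(\epsilon^{-2}\delta^{-3/4})$ queries and four fast Fourier transforms suffice.

## 4 Lower bounds for estimating Gowers norms

We first show that adaptive queries cannot make a signed count of additive quadruples large.

### 4.1 Additive quadruples under adaptive queries

**Lemma 4.1.** *Let $n\ge2$, and let $Z_1,\dots,Z_q$ be independent standard Gaussians. Let $x_1,\dots,x_q\in G$ be distinct, with $x_t$ determined by $Z_1,\dots,Z_{t-1}$. Then*
$$Q=\sum_{\substack{i_1<i_2<i_3<i_4\\x_{i_1}+\dots+x_{i_4}=0}}Z_{i_1}Z_{i_2}Z_{i_3}Z_{i_4}$$
*satisfies $\mathbb E|Q|\le8n^{5/2}q^{3/2}$.*

*Proof.* Let $S_j^t(x)$ be the sum of $Z_{i_1}\cdots Z_{i_j}$ over all $i_1<\dots<i_j\le t$ with $x_{i_1}+\dots+x_{i_j}=x$. For fixed $x$ and $j\ge2$, this is a martingale in $t$, with increments $Z_tS_{j-1}^{t-1}(x+x_t)$.

Take $p=n$ and put $m_j=\max_t\|\max_x|S_j^t(x)|\,\|_p$. A maximum over at most $N$ variables increases the $p$-norm by a factor of at most $N^{1/p}=2$. Also $\|Z_t\|_p\le\sqrt p$. Since the queries are distinct, $m_1\le2\sqrt p$.

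The variable $Z_t$ is independent of the past, so the martingale moment inequality gives $m_j\le2p\sqrt q\,m_{j-1}$. Hence $m_3\le8p^{5/2}q$. Finally $Q=S_4^q(0)$, and orthogonality of its increments gives $\mathbb EQ^2\le q\,m_3^2$. $\square$

### 4.2 Proof of Theorem 1.3

Dummy variables do not change Gowers norms, so we may take $n=\lceil3\log(1/\delta)\rceil$.

A uniformly random Boolean function has $\mathbb E\mu_k\le2^k/N$, since only cubes with dependent directions contribute. As $\mu_k\ge0$, it has $\mu_k\le\delta^2$ with probability at least $0.95$. A correct algorithm therefore has advantage at least $1/4$ in distinguishing it from any distribution on which $\mu_k\ge\delta$ with probability $0.95$. We may assume that the algorithm makes exactly $q$ distinct queries.

**The bound for all $k$.** Let $m=\lfloor\log(1/\delta)\rfloor$ and $f(x)=g(Ax)$, where $A:G\to\mathbb F_2^m$ is a random linear map and $g$ is a random Boolean function. Every $h\in\ker A$ has $a(h)=1$, so $\mu_k(f)\ge2^{-m}\ge\delta$.

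Run the algorithm on independent random answers. Its queries are then independent of $A$, so $A$ is injective on them except with probability $\binom q22^{-m}$. When $A$ is injective on them, this run can be coupled with the run on $f$. Hence $q=\Omega(\delta^{-1/2})$.

**A hard distribution for $k=2$.** Let $s=\lfloor c_0/\delta\rfloor$ for a small constant $c_0>0$. Choose independent uniform signs $\xi_j$, uniform frequencies $\alpha_j$, and standard Gaussians $(Z_x)_{x\in G}$. Put
$$\Phi=\frac1{\sqrt s}\sum_{j=1}^s\xi_j\chi_{\alpha_j},\qquad Y(x)=\Phi(x)+Z_x,\qquad f=\mathrm{sgn}\,Y .$$

We have $\mathbb E\|\Phi\|_4^4\le3$ and $N\ge100s^2$. So with probability at least $0.98$, the frequencies are distinct and $\|\Phi\|_4^4\le300$.

For such $\Phi$ we have $\|\Phi\|_2=1$, and the Paley–Zygmund inequality gives $\Pr_x[\Phi(x)^2\ge1/2]\ge1/1200$. Therefore
$$\mathbb E_Z\langle f,\Phi\rangle=\mathbb E_x\Big[|\Phi(x)|\cdot\Pr\big[|Z_x|<|\Phi(x)|\big]\Big]\ge2c_1$$
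for an absolute constant $c_1>0$. The variance of $\langle f,\Phi\rangle$ over the Gaussians is at most $1/N$.

By Hölder's inequality, $\langle f,\Phi\rangle\le(s\,\mu_2(f))^{1/4}$. Taking $c_0=c_1^4$ gives $\mu_2(f)\ge\delta$ with probability at least $0.95$.

**Replacing one character.** We give the algorithm the values of $Y$, which can only help it. Following Lindeberg's method [14, Chapter 11], replace the characters one at a time by independent uniformly random Boolean functions. After all $s$ replacements, the values of $Y$ are independent and symmetric, so $f$ is uniformly random.

Consider one replacement. Fix the other $s-1$ summands and the random choices of the algorithm. It then makes deterministic adaptive queries to $Z_x+\xi\varphi(x)/\sqrt s$, where $\xi$ is a random sign and $\varphi$ is either a random character or a random Boolean function. We may assume $q\le s$.

Use as reference measure the run in which the answers are independent standard Gaussians $Z_1,\dots,Z_q$. The density of the true answers with respect to this measure is
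$$e^{-q/2s}\,\mathbb E_\varphi\cosh(M_\varphi/\sqrt s),\qquad M_\varphi=\sum_{t=1}^qZ_t\,\varphi(x_t).$$
Under the reference measure, $M_\varphi\sim\mathcal N(0,q)$ for each fixed $\varphi$, because $\varphi(x_t)$ is a sign determined by the past. Moreover,
$$0\le\cosh v-1-v^2/2-v^4/24\le v^6\cosh v .$$
Truncating the density after degree four therefore changes it by at most $C(q/s)^3$ in $L^1$.

The two distributions of $\varphi$ have the same second moments. Their fourth moments differ only on four distinct points with sum zero, where they equal 1 and 0 respectively. So the two values of $\mathbb E_\varphi M_\varphi^4$ differ by exactly $24Q$. By Lemma 4.1, one replacement changes the acceptance probability by at most
$$8n^{5/2}q^{3/2}/s^2+Cq^3/s^3 .$$

**Completing the proof.** Summing over the $s$ replacements gives
$$\frac14\le\frac{8n^{5/2}q^{3/2}}s+\frac{Cq^3}{s^2}.$$
Hence $q=\Omega(s^{2/3}/n^{5/3})$, which implies the stated bound. $\square$

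**Remark 4.2.** In the first construction, $A$ is injective on any fixed affine subspace of size $q$, except with probability $q2^{-m}$. So an algorithm that reads a single nonadaptively chosen affine subspace needs $\Omega(1/\delta)$ queries. The canonical strategy is polynomially suboptimal for every $k\ge2$.

**Remark 4.3.** The linear lower bound in [7] uses the functions $g_L(x,y)=(-1)^{\langle Lx,\varphi(y)\rangle}$, where $\varphi$ enumerates a basis of $\mathbb F_2^r$. Lemma 4.1 of that paper bounds their sparsity by $r\cdot\mathrm{rank}(L)$, and this bound is incorrect. If the $r$ vectors $L^{\mathsf T}\varphi(y)$ are distinct, then $g_L$ has exactly $r^2$ nonzero coefficients, each equal to $\pm1/r$. For $r\ge16$ this happens for some $L$ of rank $r/4$.

For invertible $L$ we have $\mu_2(g_L)=r^{-2}$, whereas every Boolean function of sparsity at most $s=r^2/4$ has $\mu_2\ge4r^{-2}$. Theorem 1.2 separates these cases with $\tilde O(s^{2/3})$ queries, so those instances cannot give a linear lower bound. This concerns the reduction in [7]; we make no claim about the statement of its lower bound.

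## 5 Conclusion

For bounded functions on $\mathbb F_2^n$ and constant relative error, we have determined the query complexity of every Gowers norm of fixed order $k\ge2$, up to logarithmic factors. Some boundedness assumption is necessary. The unit-norm multiple of the indicator of a random affine subspace of density $\delta$ has $\mu_2=\delta$, yet $o(1/\delta)$ queries almost always return only zeros.

Three questions remain. The first is whether the optimal exponents for $k=2,3$ can be reached in polynomial time, which would follow from an efficient version of Theorem 1.5. The second is the exact dependence on $\epsilon$. The third is the query complexity of the higher moments $\sum_\alpha\hat f(\alpha)^{2j}$, which give the other integer-order Rényi versions of sparsity.

## References

[1] J. Acharya, A. Orlitsky, A. T. Suresh, and H. Tyagi. Estimating Rényi Entropy of Discrete Distributions. *IEEE Transactions on Information Theory*, 63(1), 2017.

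[2] N. Alon, T. Kaufman, M. Krivelevich, S. Litsyn, and D. Ron. Testing Reed–Muller Codes. *IEEE Transactions on Information Theory*, 51(11), 2005.

[3] M. Blum, M. Luby, and R. Rubinfeld. Self-Testing/Correcting with Applications to Numerical Problems. *Journal of Computer and System Sciences*, 47(3), 1993.

[4] J. Briët and S. Gopi. Gaussian Width Bounds with Applications to Arithmetic Progressions in Random Settings. *International Mathematics Research Notices*, 2020.

[5] D. Castro-Silva, J. Briët, S. Arunachalam, A. Dutt, and T. Gur. An Algorithmic Polynomial Freiman–Ruzsa Theorem. arXiv:2604.04547, 2026.

[6] A. Ghosh, S. Maitra, and M. Roy. Testing Fourier Sparsity via Implicit Sensing. In *ICLR*, 2026.

[7] A. Ghosh and M. Roy. Price of Parsimony: Complexity of Fourier Sparsity Testing. In *NeurIPS*, 2025.

[8] P. Gopalan, R. O'Donnell, R. A. Servedio, A. Shpilka, and K. Wimmer. Testing Fourier Dimensionality and Sparsity. *SIAM Journal on Computing*, 40(4), 2011.

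[9] W. T. Gowers. A New Proof of Szemerédi's Theorem. *Geometric and Functional Analysis*, 11(3), 2001.

[10] P. Indyk and D. Woodruff. Optimal Approximations of the Frequency Moments of Data Streams. In *STOC*, 2005.

[11] M. E. Lopes. Estimating Unknown Sparsity in Compressed Sensing. In *ICML*, 2013.

[12] G. Lugosi and S. Mendelson. Near-Optimal Mean Estimators with Respect to General Norms. *Probability Theory and Related Fields*, 175, 2019.

[13] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[15] E. Rio. Moment Inequalities for Sums of Dependent Random Variables under Projective Conditions. *Journal of Theoretical Probability*, 22, 2009.

[16] A. Samorodnitsky. Low-Degree Tests at Large Distances. In *STOC*, 2007.

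[17] T. Tao and T. Ziegler. The Inverse Conjecture for the Gowers Norm over Finite Fields in Low Characteristic. *Annals of Combinatorics*, 16, 2012.

[18] J. A. Tropp. An Introduction to Matrix Concentration Inequalities. *Foundations and Trends in Machine Learning*, 8(1–2), 2015.

[19] M. Tulsiani and J. Wolf. Quadratic Goldreich–Levin Theorems. *SIAM Journal on Computing*, 43(2), 2014.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] G. Yaroslavtsev and S. Zhou. Fast Fourier Sparsity Testing. In *SOSA*, 2020.

[22] X.-M. Zhang and Y. Zheng. GAC: The Criterion for Global Avalanche Characteristics of Cryptographic Functions. *Journal of Universal Computer Science*, 1(5), 1995.
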